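\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mi}{\mu^{\mathrm{in}}}
\newcommand{\mo}{\mu^{\mathrm{out}}}

\title{A Cube-Root Law for Decomposition Methods in Multi-Stage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many backward--forward sweeps over the scenario tree are needed to solve a multi-stage stochastic linear program to high accuracy. For a tree with $N$ scenarios and small stage problems, interior-point methods use about $N^{1/2}$ sweeps. We show that the optimal exponent is $1/3$. We first give a condensed barrier decomposition method that uses $N^{1/3+o(1)}$ sweeps when the stage data and the messages have size $N^{o(1)}$. We then prove that every decomposition method needs $N^{1/3-o(1)}$ sweeps to find a first-stage decision of accuracy $N^{-1-o(1)}$, even with randomization and with unlimited memory and computation at the nodes. The lower bound is unconditional. Its instances are linear programs of total size $N^{1+o(1)}$ on a binary tree, with box constraints, fixed matrices and costs, and random right-hand sides. More generally, with messages of $b\le N$ bits, the optimal number of sweeps is $(N/b)^{1/3}$ up to a factor $N^{o(1)}$.
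\end{abstract}

\section{Introduction}
Multi-stage stochastic programming (MSP) \cite{SDR} models decisions that are taken one after another while information arrives. Its scenario trees grow exponentially with the horizon, so large instances are usually solved by decomposition: small problems are solved at the nodes, and short messages are passed along the edges. We consider convex MSP problems of the form
\begin{equation}\label{MSP}
\min\ \sum_{v}p_v\,f_v(x_{v^-},x_v)\qquad \mbox{s.t.}\quad x_v\in[-1,1]^d\ \mbox{ for all nodes } v .
\end{equation}
The data and the class of methods are specified as follows.
\begin{itemize}[leftmargin=0.65cm]
\item \textbf{Scenario tree}: The tree has $T$ stages and $N$ leaves, all at stage $T$. Node $v$ has probability $p_v$ and parent $v^-$. The cost of the root has no parent argument.
\item \textbf{Costs}: Each $f_v$ is continuous and convex, with values in $[0,1]$. The pair $(p_v,f_v)$ has a description of at most $s$ bits in a fixed format, for example as the optimal value of a parametric linear program. Linear interstage constraints can be included through penalty terms.
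\item \textbf{Decomposition methods}: Every node knows the tree, the parameters, its own data and a shared random string. In one \emph{sweep}, the nodes of stages $T,\dots,2$ in turn send $b$ bits to their parents, and then the nodes of stages $1,\dots,T-1$ in turn send $b$ bits to each child. A message may be any function of what its sender knows. After a prescribed number of sweeps, at least one, the root outputs its decision. The method has \emph{accuracy} $\varepsilon\in(0,1)$ if on every instance, with probability at least $2/3$, this decision extends to an $\varepsilon$-optimal solution of \eqref{MSP}.
\end{itemize}

This class contains finite-precision implementations of nested Benders decomposition \cite{Birge}, progressive hedging \cite{RW}, and interior-point methods that factorize the Newton system along the tree, in the manner of \cite{BQ}. It also contains the single-loop minorized dual decomposition (SL-MDD) method of Luo, Sun, Yang and You \cite{LSYY}, which is the starting point of this work. They prove convergence without a rate. In their experiments the iteration count at a fixed tolerance changes little when the number of scenarios grows from $40^2$ to $40^4$. This raises the question of how well a method that keeps the stage-wise and scenario-wise structure can scale with $N$ when accurate solutions are required.

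Several upper bounds are available. For stochastic dual dynamic programming, the general bounds are exponential in the state dimension \cite{Lan,Leclere}. The dimension-free bounds of \cite{BGLM} for its deterministic version have an exponent of $1/\varepsilon$ that grows with $T$. The parallel algorithms of \cite{CEPVW} have polylogarithmic depth when the block sizes and the horizon are fixed. Among bounds that are polynomial in $d$, $T$ and $\log(1/\varepsilon)$, the best one known to us is the interior-point bound of order $N^{1/2}$ \cite{NN}. The weighted path of \cite{LS} does not lower this exponent, because the rank of the constraint matrix grows linearly with $N$. The methods of \cite{DLY,DJLPY,GLPSWY} reduce the total work, the total number of oracle calls or the total communication, but they give no better bound on the number of sweeps.

Polynomial lower bounds are known for particular path-following methods \cite{TY,DNT} and for distributed problems of high dimension \cite{AS}. Round--communication trade-offs are known for linear programs with few variables in total \cite{AKZ}. To our knowledge, none of these results excludes a method that solves \eqref{MSP} in a number of sweeps polynomial in $d$, $T$ and $\log(N/\varepsilon)$.

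Our contributions are the following.
\begin{itemize}[leftmargin=0.65cm]
\item We develop a condensed barrier decomposition method that uses $1+(Ns/b)^{1/3}$ sweeps, up to a factor polynomial in $d$, $T$ and $\log(N/\varepsilon)$ (Theorem~\ref{thm:upper}). No condition number enters the bound.
\item We prove that every decomposition method of accuracy $N^{-1-o(1)}$ needs $(N/b)^{1/3}N^{-o(1)}$ sweeps on stochastic linear programs with $d,s=N^{o(1)}$ in which only the right-hand sides are random (Theorem~\ref{thm:lower}). This is the main result. In particular, a method that stops after $N^{o(1)}$ sweeps must use messages of $N^{1-o(1)}$ bits, which is nearly the size of the whole problem.
\item We extend the two bounds to longer stage data. The optimal number of sweeps is then $\max\{1,\min\{N^{1/2},(Ns/b)^{1/3}\}\}$ up to a factor $N^{o(1)}$ (Theorem~\ref{thm:all}).
\end{itemize}

The lower bound uses ideas from several sources. The variables are moment vectors as in \cite{SA}, and small linear descriptions are obtained from short protocols as in \cite{Yan}; our protocol is a search for a differing bit in the spirit of \cite{KW}. Polynomial encodings have been used to keep errors from compounding in interactive proofs \cite{GKR}, and proof systems have been used to show that linear programs are hard to approximate in small space \cite{KRR}. Our routing by hashed checkpoints resembles a tree code \cite{Sch}. The information bound is a pointer-chasing argument \cite{NW}, combined with the addition of several random table entries as in \cite{Mau}.

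Section~\ref{sec:alg} presents the method and counts its sweeps. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:con} contains concluding remarks.

\textbf{Notation.} Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute. We write $\F_q$ for the field with $q$ elements, $\one_U$ or $\one[\cdot]$ for an indicator, and $\|\cdot\|$ for the Euclidean or spectral norm. For a barrier $\Phi$, we put $\|\Delta\|_z:=\langle\Delta,\nabla^2\Phi(z)\Delta\rangle^{1/2}$ and denote the dual norm by $\|\cdot\|_z^*$.

\section{The condensed barrier decomposition method}\label{sec:alg}

A subtree acts on the rest of the problem only through a convex function of $d$ variables. The epigraph of this function has a barrier of parameter $O(d)$, however many constraints the subtree contains. Our method collects the data of small subtrees and then follows a central path on the remaining tree.

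\subsection{Construction of the condensed problem}
Fix a real number $k\in(0,N]$. Call a node \emph{heavy} if it is the root or if its subtree has more than $k$ leaves, and \emph{light} otherwise. The heavy nodes form a tree with $n_H\le TN/k$ nodes. For a light node $v$, let $V_v(x_{v^-})$ be the minimum of the terms of \eqref{MSP} that belong to the subtree of $v$. For a heavy node $v$, define
\[
F_v(x_{v^-},x_v):=\frac1T\Big(p_vf_v(x_{v^-},x_v)+\sum_{v'\text{ light child of }v}V_{v'}(x_v)\Big).
\]
This function is continuous and convex, with values in $[0,1]$. Let $\Phi_v$ be the universal barrier \cite{NN} of the convex body
\[
\{(x_{v^-},x_v,\theta_v):\ x_{v^-},x_v\in[-1,1]^d,\ \ F_v(x_{v^-},x_v)\le\theta_v\le2\}.
\]
It is a self-concordant barrier whose parameter is at most the dimension of the body \cite{LY}. Collect the variables $(x_v,\theta_v)$ of the heavy nodes in a vector $z$. Then $\Phi:=\sum_v\Phi_v$ is a barrier of parameter $\nu:=(2d+1)n_H$ for a convex body $\mathcal Z$. Up to the factor $T$, problem \eqref{MSP} amounts to minimizing $\langle c,z\rangle:=\sum_v\theta_v$ over $\mathcal Z$.

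The body $\mathcal Z$ has diameter at most $2\sqrt\nu$. It contains the ball of radius $1/2$ about the point $z^0$ given by $x_v=0$ and $\theta_v=3/2$. An \emph{inexact Newton step for $q$} replaces $z$ by $z+\Delta$, where
\begin{equation}\label{inexact}
\big\|\Delta+\nabla^2\Phi(z)^{-1}(\nabla\Phi(z)+q)\big\|_z\le 1/50 .
\end{equation}
The method is stated in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{A condensed barrier decomposition method for problem \eqref{MSP}}\label{alg}
\begin{algorithmic}
\STATE Set $z=z^0$, $\tau=1$ and $\alpha=1/(25\sqrt\nu)$.
\STATE \textbf{Step 1:} Send the data of every light node to its nearest heavy ancestor.
\STATE \textbf{Step 2:} While $\tau>1/(60\nu^{3/2})$, multiply $\tau$ by $1-\alpha$ and take an inexact Newton step for $q=-\tau\nabla\Phi(z^0)$.
\STATE \textbf{Step 3:} Take an inexact Newton step for $q=\tau c$.
\STATE \textbf{Step 4:} While $\tau<2\nu T/\varepsilon$, multiply $\tau$ by $1+\alpha$ and take an inexact Newton step for $q=\tau c$. Then output the decision of the root.
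\end{algorithmic}
\end{algorithm}

\subsection{Computational structure and number of sweeps}
Put $L:=\lceil\log(2dTN/\varepsilon)\rceil$ and $\lambda(z,q):=\|\nabla\Phi(z)+q\|_z^*$. We use the following standard facts \cite[Chapter~4]{Nes}, in which $z$ and $z'$ are interior points of $\mathcal Z$.
\begin{enumerate}[label=(B\arabic*),leftmargin=1.1cm]
\item We have $\|\nabla\Phi(z)\|_z^*\le\sqrt\nu$ and $\langle\nabla\Phi(z),z'-z\rangle\le\nu$. With $\varrho=\|z'-z\|_z$, we also have $\langle\nabla\Phi(z')-\nabla\Phi(z),z'-z\rangle\ge\varrho^2/(1+\varrho)$.
\item If $\varrho=\|\Delta\|_z<1$, then $z+\Delta$ is interior, $\|\cdot\|^*_{z+\Delta}\le(1-\varrho)^{-1}\|\cdot\|_z^*$, and
$\|\nabla\Phi(z+\Delta)-\nabla\Phi(z)-\nabla^2\Phi(z)\Delta\|_z^*\le\varrho^2/(1-\varrho)$.
\item If $\lambda(z,\tau c)\le1/20$, then $\langle c,z\rangle$ exceeds its minimum over $\mathcal Z$ by at most $2\nu/\tau$.
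\end{enumerate}
The diameter bound, (B1) and (B2) give
\begin{equation}\label{round}
\nabla^2\Phi(z)\succeq\nu^{-1}I,\qquad \|\nabla\Phi(z)\|\le\nu/\operatorname{dist}(z,\partial\mathcal Z).
\end{equation}

\begin{lemma}\label{lem:path}
Algorithm~\ref{alg} takes $O(\sqrt\nu L)$ Newton steps and has accuracy $\varepsilon$. Before each step, $\lambda(z,q)\le1/10$.
\end{lemma}
\begin{proof}
Initially $\lambda(z^0,-\nabla\Phi(z^0))=0$. Suppose that $\lambda(z,q)\le1/20$. Then $\|q\|_z^*\le\sqrt\nu+1/20$, so multiplying $q$ by $1\pm\alpha$ leaves $\lambda\le1/10$. By \eqref{round}, the change of $q$ in Step~3 has dual norm at most $\sqrt\nu\,\tau(2\nu+\sqrt\nu)\le1/20$, so it also leaves $\lambda\le1/10$. The next step has $\|\Delta\|_z\le0.12$. By (B2), the new value of $\lambda$ is at most
\[
(0.02+0.12^2/0.88)/0.88<1/20 .
\]
The accuracy follows from (B3), and the number of steps follows from the schedule for $\tau$.
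\end{proof}

\begin{lemma}\label{lem:sweep}
After Step~1, each Newton step can be carried out in one sweep with messages of $O(d^2L)$ bits.
\end{lemma}
\begin{proof}
We first bound $H:=\nabla^2\Phi(z)$ from above. Let $\|z'-z^0\|\le1/4$ and $\varrho=\|z'-z\|_z$. By (B1), \eqref{round} and $\lambda(z,q)\le1/10$,
\[
\varrho-1\le\langle\nabla\Phi(z')-\nabla\Phi(z),z'-z\rangle\le2\sqrt\nu\,(4\nu+\|q\|)+\varrho/10 .
\]
Since $\|q\|\le2^{O(L)}$, we get $\varrho\le2^{O(L)}$. Applying this to opposite points of the ball yields $\|H\|\le2^{O(L)}$. The same bound then holds for each $\nabla^2\Phi_v$ and, by (B1), for each $\nabla\Phi_v$.

The exact Newton step minimizes a sum of quadratics $Q_v(\Delta_{v^-},\Delta_v)$, and node $v$ knows $Q_v$. In the backward pass, $v$ adds the messages of its heavy children to $Q_v$ and minimizes over $\Delta_v$. It sends the nonconstant coefficients of the resulting quadratic, rounded to multiples of $2^{-L'}$. In the forward pass, $v$ computes the minimizing $\Delta_v$ for the value received from its parent, rounds it in the same way, and sends it on.

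A rounding in the backward pass is equivalent to adding a small quadratic to $Q_{v^-}$. Hence this pass is exact block elimination for a problem whose matrix $\widetilde H$ and linear term differ from the true ones by at most $\nu2^{-L'}$ in norm. Take $L'$ to be a large multiple of $L$. By \eqref{round}, the perturbed matrix stays positive definite throughout the pass, with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$. The pivot blocks $D_v$ are Schur complements in its principal submatrices, so they obey the same bounds. All transmitted coefficients therefore have size $2^{O(L)}$.

Let $\widetilde\Delta$ be the minimizer of the perturbed problem. It lies within $2^{O(L)-L'}$ of the Newton step. If $r_v$ is the rounding error at $v$ in the forward pass, then completing squares gives
\[
\langle\Delta-\widetilde\Delta,\widetilde H(\Delta-\widetilde\Delta)\rangle=\sum_v\langle r_v,D_vr_v\rangle\le2^{O(L)-2L'} .
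\]
Thus \eqref{inexact} holds with $L'=O(L)$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $b\ge c_0d^2L$ for a suitable absolute constant $c_0$, then Algorithm~\ref{alg}, with a suitable $k$, attains accuracy $\varepsilon$ in
\[
O\Big(\big(dT^2L^2\,Ns/b\big)^{1/3}+\sqrt{dT}\,L\Big)
\]
sweeps. For every $b\ge1$, it does so in $\min\{N^{1/2},\,1+(Ns/b)^{1/3}\}\cdot(2dTL)^{O(1)}$ sweeps.
\end{theorem}
\begin{proof}
A light subtree holds at most $kTs$ bits. In Step~1, let every light node forward as many unsent bits as it can. By induction from the leaves, after $j$ sweeps it has sent either $jb$ bits or all the data of its subtree. So Step~1 takes at most $1+kTs/b$ sweeps. By Lemmas~\ref{lem:path} and~\ref{lem:sweep}, the total is
\[
O\big(kTs/b+\sqrt{dTN/k}\;L\big).
\]
Choose $k$ to equalize the two terms, or take $k=N$ if that value exceeds $N$. This proves the first bound. For general $b$, a sweep of Lemma~\ref{lem:sweep} can be simulated by $O(Td^2L)$ sweeps with one-bit messages. The choices $k=1/2$ and $k=\min\{N,N^{1/3}(b/s)^{2/3}\}$ then give the second bound.
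\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} counts communication only. Evaluating $\Phi_v$ involves all the light subtrees attached to $v$, and we claim no saving in arithmetic.
\end{remark}

\section{Lower bound analysis}\label{sec:lower}

In this section, we build a stochastic linear program whose first-stage decision reveals the result of about $D$ successive look-ups in random tables. A low-dimensional linear relaxation of one look-up may multiply the weight of wrong states by a factor $1+\kappa$. A plain chain of $D$ look-ups would therefore require an accuracy exponentially small in $\kappa D$.

To avoid this, we provide about $D$ tables for each look-up and select one by hashing earlier states. A wrong state then rarely shares a table with the correct state, and its weight is amplified appreciably only when it does. Each table has about $Db$ entries, with enough margin that little of it can be exported in $D$ sweeps. One entry is stored per scenario, so $N\approx D^2\cdot Db$.

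Throughout the section, $T$ is sufficiently large and
\[
N:=2^{T-1},\qquad n:=\lceil(T-1)^{1/8}\rceil,\qquad K:=2^{n^7}=2^{O(T^{7/8})} .
\]
Fix integers $h,w\ge1$ with $2hn^7+w=T-1$, and put $D:=K^{h-1}$. Then
\begin{equation}\label{param}
h\le n/2,\qquad K^n\ge N,\qquad N=K^2D^22^w .
\end{equation}
A \emph{key} is an element $u=(u_{(0)},\dots,u_{(h)})$ of $G:=(\F_2^{nw})^{h+1}$. Register $u_{(0)}$ holds the current state, and the other registers hold checkpoints. Note that $\dim G\le n^{10}$.

\subsection{Hash functions with short certificates}
We need inequalities that hold for all keys and follow from few linear constraints. A \emph{parity} is a linear map $G\to\F_2$, and a \emph{flat} is a nonempty affine subspace of $G$. A \emph{certificate} for $F:G\to\R$ is an identity $F=\sum_ic_i\one_{U_i}$ with $c_i>0$ and flats $U_i$. Its size is $\sum_i2^{\operatorname{codim}U_i}$. We call $F$ \emph{certified} if it has a certificate of size $K^{O(1)}$.

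A nonnegative function of $j$ parities has a certificate of size at most $4^j$, so it is certified when $j=O(\log K)$. Sizes are subadditive under sums and submultiplicative under products, and they do not grow under linear substitutions. Hence certified functions are closed under nonnegative combinations of $K^{O(1)}$ terms, products of $O(1)$ factors, and composition with linear maps. These rules will be nested only a bounded number of times.

\begin{lemma}\label{lem:hash}
There are linear maps $H_1,\dots,H_K:G\to\F_2^{\log K}$ and a number $\vartheta>0$ with $K\vartheta+3\le2^{2n^6}$ such that the function
\[
a(u):=K^{-1}\,|\{j:H_ju=0\}|
\]
has the following properties. Both $a$ and $1-a$ are certified. Moreover, $F\cdot(\vartheta-a)$ is certified whenever $F$ is certified and $F(0)=0$.
\end{lemma}
\begin{proof}
Let $r:=n^3$, $m:=n^4$ and $q:=2^{n^3}$, so that $K=q^m$ and $mr=\log K$. Since $r\log K=n^{10}$, we can embed $G$ linearly in the polynomials of degree less than $r$ over $\F_K$. Let $t_1(u),\dots,t_m(u)$ be the values of the polynomial of $u$ at $m$ distinct points. Any $r$ of these values determine $u$.

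Identify $\F_K$, as a vector space over $\F_2$, with the polynomials of degree less than $m$ over $\F_q$. For each of the $K$ indices $j=(j_1,\dots,j_m)\in\F_q^m$, define
\[
H_ju:=\big(t_1(u)(j_1),\dots,t_m(u)(j_m)\big).
\]
Let $a_i(u)$ be the fraction of points of $\F_q$ at which $t_i(u)$ vanishes. Then $a=\prod_ia_i$, and $a_i(u)\le\beta:=m/q$ whenever $t_i(u)\ne0$. Put $\vartheta:=\beta^{m-r}$. We have $K\vartheta=q^rm^{m-r}\le2^{n^6+4n^4\log n}$, which gives the stated bound for large $n$.

For $I\subseteq\{1,\dots,m\}$, let $a_I:=\prod_{i\in I}a_i$. Both $a_I$ and $1-a_I$ are averages over $j$ of nonnegative functions of $H_ju$. Hence both are certified.

Now let $F$ be certified with $F(0)=0$. Every flat in its certificate misses $0$, so some parity equals $1$ on that flat. It therefore suffices to certify $\one[\lambda(u)=1]\,(\vartheta-a)$ for each nonzero parity $\lambda$, with a size bound independent of $\lambda$.

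Apply the following decision tree to the keys with $\lambda(u)=1$. While fewer than $m-r$ indices are marked, take the first $r$ unmarked indices $i$. Their values $t_i(u)$ determine $u$, so $\lambda=\sum_i\lambda_i\circ t_i$ for some linear functionals $\lambda_i$. Query the $r$ bits $\lambda_i(t_i(u))$. At least one equals $1$; mark the first such index.

The tree asks at most $mr=\log K$ parities. It thus partitions $\{\lambda=1\}$ into at most $K$ flats $U$ of codimension at most $1+\log K$. On each $U$ there is a set $I=\{i_1,\dots,i_{m-r}\}$ of marked indices, and $t_i(u)\neq0$ for all $i\in I$ and $u\in U$. Telescoping gives
\[
\vartheta-a=\sum_{l=1}^{m-r}\beta^{m-r-l}\,(\beta-a_{i_l})\,a_{\{i_1,\dots,i_{l-1}\}}+a_I\,(1-a_{I^c}).
\]
Each function $\one_U\cdot(\beta-a_{i_l})$ is nonnegative and depends on at most $1+2\log K$ parities, so it is certified. Multiplying the identity by $\one_U$ and summing over $U$ completes the proof.
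\end{proof}

Define $\eta:=\vartheta^5$ and $e:=1-a^5$. For large $n$,
\begin{equation}\label{eta}
2\eta\le2^{10n^6+1}K^{-5}\le K^{-4}.
\end{equation}
The function $e$ vanishes at $0$ and lies in $[1-\eta,1]$ elsewhere. It will measure the weight of wrong keys. For a linear map $S$ on $G$, put $J_S(u):=\one[Su\ne0]$.

\begin{lemma}\label{lem:guards}
Let $S:G\to\F_2^l$ and $C:G\to G$ be linear, with $l\le\log K$. Then the following functions are certified and at most $1$:
\begin{gather*}
e,\qquad J_S,\qquad J_Sa^5,\qquad J_S\,(\eta-a^5),\qquad e-(1-\eta)J_S,\\
F_C:=e-(1-\eta)\,(e\circ C),\qquad F'_C:=\big(1-a-(1-\vartheta)e\big)\circ C .
\end{gather*}
\end{lemma}
\begin{proof}
The upper bound is clear. The functions $J_S$, $1-J_S$, $a^5$ and $e=(1-a)\sum_{i=0}^4a^i$ are certified. Since $\eta-a^5=(\vartheta-a)\sum_{i=0}^4\vartheta^{4-i}a^i$, Lemma~\ref{lem:hash} shows that $F\cdot(\eta-a^5)$ is certified for each certified $F$ with $F(0)=0$. The remaining claims follow from the identities
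\[
e-(1-\eta)F=e\,(1-F)+F\,(\eta-a^5),\qquad 1-a-(1-\vartheta)e=(1-a)a^5+e\,(\vartheta-a),
\]
where the first is used with $F=J_S$ and with $F=e\circ C$.
\end{proof}

\subsection{Construction of the hard instances}\label{sec:constr}
The characters $\chi=(-1)^{\lambda}$, where $\lambda$ is a parity, form a basis of the real functions on $G$. A \emph{moment vector} $\mu$ assigns a number $\mu(\chi)\in[-1,1]$ to each character, and $\mu(F)$ is defined for all $F$ by linearity. Only the coordinates that occur in some constraint below are decision variables; the others are set to zero. The \emph{point vector} $[u]$ has coordinates $\chi(u)$, so a term $\mu(F)$ in a constraint takes the value $F(u)$ at $\mu=[u]$. We write $F^u:=F(\,\cdot+u)$. Let $\Lambda$ be the set of characters in the expansion of $e$. Then $|\Lambda|\le K^{10}$, and every $e^u$ lies in the span of $\Lambda$.

We call the linear constraints below \emph{rows}. To \emph{guard} $\mu$ by a function $F$ of Lemma~\ref{lem:guards} means to impose $\mu(\one_U)\ge0$ for every translate $U$ of every flat in a fixed certificate of $F$. These are $K^{O(1)}$ rows, and point vectors and the zero vector satisfy them. The coefficients of the certificate are at most $1$. Hence, if each of these rows is violated by at most $\delta$, then
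\begin{equation}\label{guard}
\mu(F^u)\ge-K^{O(1)}\delta\qquad\text{for all }u\in G .
\end{equation}

Every node $v$ has moment vectors $\mi_v$ and $\mo_v$. The basic component is a \emph{switch} $(\mu,\mu',S)$, where $\mu$ and $\mu'$ are moment vectors of a node and $S:G\to\F_2^l$ is linear. It gives the node one child for each $c\in\F_2^l$, and it has the following rows.
\begin{enumerate}[label=(S\arabic*),leftmargin=1.1cm]
\item $\mu'(\chi)=\mu(\chi)$ for every character $\chi$ that factors through $S$.
\item $\mu$ is guarded by $J_S$ and $J_S(\eta-a^5)$, and $\mu'$ is guarded by $J_Sa^5$.
\item $\mi_c(\chi)=\mu(\one[S=c]\chi)$ and $\mo_c(\chi)=\mu'(\one[S=c]\chi)$ for $\chi\in\Lambda$. These rows belong to the child $c$.
\end{enumerate}

\noindent\textbf{Routers.} Let $1\le i\le h$. Let $C_i:G\to G$ overwrite registers $1,\dots,i$ with register $0$, and let $P_i$ overwrite registers $0,\dots,i-1$ with register $i$. Then $P_iC_i=C_i$, and $P_iu$ depends only on registers $i,\dots,h$. A \emph{router of level $i$} has moment vectors $\mi,\mu_0,\dots,\mu_K$, with $\mo:=\mu_K$. It contains the switches $(\mu_{j-1},\mu_j,S_j)$ with $S_j:=H_jP_i$, for $j=1,\dots,K$. It therefore has $K^2$ children $(j,c)$. Its other rows are as follows.
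\begin{enumerate}[label=(R\arabic*),leftmargin=1.1cm]
\item $\mu_0(\chi)=\mi(\chi\circ C_i)$ for $\chi\in\Lambda$.
\item $\mu_{j-1}(\chi)=\mi(\chi\circ C_i)$ for each $j$ and each character $\chi$ that factors through $S_j$.
\item $\mi$ is guarded by $e$, $F_{C_i}$ and $F'_{C_i}$.
\end{enumerate}
The children are routers of level $i-1$ if $i>1$, and tables if $i=1$.

\medskip\noindent\textbf{Tables.} Split $y\in\F_2^{nw}$ into $n$ blocks of $w$ bits, and let $y[j]$ be the block whose number is congruent to $j$ modulo $n$. Let $v$ be a child $(j,c)$ of a router of level $1$. It carries a function $g_v:\F_2^w\to\F_2^{nw}$ and is the root of a complete binary tree of depth $w$, whose nodes have level $0$. An inner node at depth $l-1$ consists of the switch $(\mi,\mo,S)$, where $Su$ is the $l$-th bit of $u_{(1)}[j]$. At the leaf with address $\alpha\in\F_2^w$, put $\zeta:=(g_v(\alpha),0,\dots,0)\in G$. This leaf guards $\mi$ by $e$ and has the rows
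\begin{equation}\label{leaf}
\mo(\chi)=\chi(\zeta)\,\mi(\chi),\qquad\chi\in\Lambda .
\end{equation}
These are the only rows that depend on the functions $g_v$.

\medskip\noindent\textbf{The root.} The root is a router of level $h$. Let $\lambda_1(u)$ be the first bit of $u_{(0)}$, and let $\chi_1:=(-1)^{\lambda_1}$. The root also imposes $\mi(\chi)=1$ for $\chi\in\Lambda$ and $\mo(1)=1$, and it guards $\mo$ by $e-(1-\eta)J_{\lambda_1}$ and by $J_{\lambda_1}$. For the last guard we use the one-term certificate, so that $\mo(\chi_1)$ is a first-stage variable.

\medskip\noindent\textbf{The stochastic program.} Replace the edges from each router to its $K^2$ children by a complete binary tree of depth $2\log K$. Each new node has the rows $x_v=x_{v^-}$, and the rows (S3) now refer to the last copy. The result is the complete binary tree with $T$ stages, and we give it uniform probabilities. Pad the decision vectors to a common dimension $d=K^{O(1)}$. Let $f_v$ be half the largest violation of a row of $v$, so that $f_v=0$ when all its rows hold.

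The indicator of a flat of codimension $l$ has $2^l$ nonzero coefficients in the character basis, each equal to $\pm2^{-l}$. Hence every row has dyadic coefficients of $O(\log K)$ bits, with absolute sum at most $2$. The rows are homogeneous except at the root, and $0\le f_v\le1$ on the cube.

Only $K^{O(1)}$ different rows occur in one stage. Indeed, apart from the signs in \eqref{leaf}, the rows of a node are determined by its stage, the most recent pair $(j,c)$ on its path, and its last branching bit. Write each equality as two inequalities, halve all rows, and collect the rows of stage $t$ in matrices $B_t$ and $A_t$. A halved row with right-hand side $1$ is never violated on the cube. Thus
\begin{equation}\label{form}
f_v(x_{v^-},x_v)=\max\big\{0,\ \max_i\,(B_tx_{v^-}+A_tx_v-\xi_v)_i\big\},
\end{equation}
where $\xi_v$ is a $0/1$ vector for $t\ge2$. Only the vectors $\xi_v$ of the last stage depend on the tables.

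\subsection{Error propagation}
We attach a map $\phi_v:G\to G$ to each node of the tree before subdivision. At a leaf, $\phi_v(u):=u+\zeta$. At an inner node of a table, $\phi_v(u):=\phi_c(u)$ for the child $c=Su$. At a router of level $i$, $\phi_v(u):=u_K$, where
\begin{equation}\label{traj}
u_0:=C_iu,\qquad u_j:=\phi_{(j,\,S_ju_{j-1})}(u_{j-1}),\quad j=1,\dots,K .
\end{equation}
A map of level $i$ changes only registers $0,\dots,i$. Consequently $S\phi_c(u)=Su$ for every child $c$ of every switch $(\mu,\mu',S)$. Let $u^*$ be the image of $0$ under the map of the root.

The optimal value of the program is $0$. To see this, call the root active with input $0$. An active node with input $u$ takes $\mi=[u]$ and $\mo=[\phi_v(u)]$, and a router also takes $\mu_j=[u_j]$. In each switch with $\mu=[u']$, the child $Su'$ is active with input $u'$. All inactive nodes take the zero vector, and the subdividing nodes copy their parents. Every row is then satisfied.

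We next show that approximate solutions follow the same computation. Fix any point of the cube. For a node $v$ of the tree before subdivision, let $\delta_v$ be the largest violation of an original row of $v$ or of one of its children. Let $\Sigma_v$ be the sum of these numbers over the subtree of $v$. Define
\[
\kappa_i:=2^{2n^6i}K^{-3},\qquad\text{so that}\quad K^{-3}\le\kappa_i\le K^{-2}\quad\text{for }0\le i\le h .
\]

\begin{lemma}\label{lem:error}
There is $\Gamma=K^{O(1)}$ such that, for every node $v$ of level $i$ and every key $u$,
\begin{equation}\label{sound}
\mo_v\big(e^{\phi_v(u)}\big)\le(1+\kappa_i)\,\mi_v(e^u)+3^i\Gamma\,\Sigma_v .
\end{equation}
\end{lemma}
\begin{proof}
We use induction from the leaves. The symbols $\lesssim$, $\gtrsim$ and $\approx$ denote relations that hold up to an additive error $K^{O(1)}\delta_v$, with an exponent that does not depend on $v$ or $\Gamma$. By \eqref{guard}, each guard yields such an inequality. Each family of equality rows yields such an equality for all functions in the span of its characters that are bounded by $1$, since their coefficients are bounded by $1$. We take $\Gamma$ larger than all the factors $K^{O(1)}$ that arise in this way.

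At a leaf, \eqref{leaf} gives $\mo(e^{u+\zeta})\approx\mi(e^u)$, and $\mi(e^u)\gtrsim0$. This proves \eqref{sound}.

Next consider a switch $(\mu,\mu',S)$ of $v$ whose children have level $i'$. Put
\[
\kappa:=\kappa_{i'},\qquad \kappa':=(1+\kappa)(1-\eta)-1 .
\]
By \eqref{eta}, $0\le\kappa-2\eta\le\kappa'\le\kappa$. For a key $u$, let $c:=Su$, $u':=\phi_c(u)$, $J:=\one[S\ne c]$ and $\pi:=\mu(J)$. Since $Su'=Su$, we have $J=J_S^u=J_S^{u'}$. By (S1)--(S3), $\pi\gtrsim0$ and
\begin{align*}
\mu'(e^{u'})&=\mu'\big((1-J)e^{u'}\big)+\mu'(J)-\mu'\big((J_Sa^5)^{u'}\big)\lesssim\mo_c(e^{u'})+\pi,\\
\mi_c(e^u)&\approx\mu(e^u)-(1-\eta)\pi-\mu\big((J_S(\eta-a^5))^u\big)\lesssim\mu(e^u)-(1-\eta)\pi .
\end{align*}
Combining these with the induction hypothesis for $c$ gives
\begin{equation}\label{switch}
\mu'(e^{u'})\lesssim(1+\kappa)\,\mu(e^u)-\kappa'\pi+3^{i'}\Gamma\Sigma_c .
\end{equation}
At an inner node of a table, $i'=i=0$, and dropping the term $-\kappa'\pi$ proves \eqref{sound}.

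Finally, let $v$ be a router of level $i$, so that $i'=i-1$. With the keys of \eqref{traj}, put
\[
e_j:=\mu_j(e^{u_j}),\qquad \pi_j:=\mu_{j-1}\big(\one[S_j\ne S_ju_{j-1}]\big).
\]
Apply \eqref{switch} to the $K$ switches in turn. The children involved are distinct, $\pi_j\gtrsim0$, and $1\le(1+\kappa)^{K-j}\le3$. Therefore
\begin{equation}\label{chain}
e_K\lesssim(1+\kappa)^Ke_0-\kappa'\sum_{j=1}^K\pi_j+3^i\Gamma(\Sigma_v-\delta_v).
\end{equation}
By (R1), $e_0\approx\mi((e\circ C_i)^u)$. Since $S_ju_{j-1}=S_ju_0$ and $S_jC_i=H_jC_i$, the rows (R2) give $\pi_j\approx\mi((J_{H_j}\circ C_i)^u)$. As $\sum_jJ_{H_j}=K(1-a)$, the guards $F'_{C_i}$ and $F_{C_i}$ yield
\begin{equation}\label{two}
\sum_j\pi_j\approx K\mi\big(((1-a)\circ C_i)^u\big)\gtrsim K(1-\vartheta)e_0,\qquad (1-\eta)e_0\lesssim\mi(e^u).
\end{equation}
Hence the first two terms on the right of \eqref{chain} sum to $\lesssim\gamma e_0$, where
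\[
\gamma:=(1+\kappa)^K-\kappa'K(1-\vartheta)\ge1 .
\]
The terms of order $K\kappa$ cancel in $\gamma$. Indeed, $K^2\kappa\le1$ and $2K\eta\le\kappa$, so
\[
\gamma\le1+K\kappa+(K\kappa)^2-(\kappa-2\eta)K(1-\vartheta)\le1+(K\vartheta+2)\kappa .
\]
By Lemma~\ref{lem:hash}, $(K\vartheta+3)\kappa\le\kappa_i$. Thus $\gamma\le1+\kappa_i-2\eta\le(1+\kappa_i)(1-\eta)$. The second inequality in \eqref{two} and the guard $\mi(e^u)\gtrsim0$ now give $\gamma e_0\lesssim(1+\kappa_i)\mi(e^u)$. Substituting this in \eqref{chain} proves \eqref{sound}.
\end{proof}

\begin{proposition}\label{prop:decode}
There is an absolute constant $c_1$ with the following property. At every point whose objective value is at most $K^{-c_1}/N$, the first-stage variable $\mo(\chi_1)$ has the sign of $\chi_1(u^*)$.
\end{proposition}
\begin{proof}
Let $\varepsilon$ be the objective value. Since $p_v\ge1/N$, we have $\sum_vf_v\le N\varepsilon$. The violation of an original row (S3) is at most its violation after subdivision plus the violations at the intervening copy nodes. Each copy node lies above at most $K^2$ children of its router. Hence $\Sigma_{\rm root}\le4K^2N\varepsilon$.

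In the rest of the proof, all relations hold up to $K^{O(1)}N\varepsilon$. The rows of the root give $\mi(e)\approx e(0)=0$. Since $3^h\le K$, Lemma~\ref{lem:error} gives $\mo(e^{u^*})\lesssim0$. The guard $e-(1-\eta)J_{\lambda_1}$ then gives $\mo(J_{\lambda_1}^{u^*})\lesssim0$. Finally, $\chi_1(u^*)\chi_1=1-2J_{\lambda_1}^{u^*}$ and $\mo(1)\approx1$. We conclude that
\[
\chi_1(u^*)\,\mo(\chi_1)\ge1-K^{O(1)}N\varepsilon,
\]
which is positive if $c_1$ is large enough.
\end{proof}

\subsection{The information bound}
We now show that the bit $\chi_1(u^*)$ cannot be found in few sweeps.

\begin{proposition}\label{prop:info}
Suppose that $2^w\ge K^5Db$, and let the functions $g_v$ be independent and uniformly random. After $D-1$ sweeps with messages of $b$ bits, the root guesses $\chi_1(u^*)$ with probability at most $1/2+K^{-2}$.
\end{proposition}
\begin{proof}
By averaging, we may fix the shared random string. Regard each table, with its subtree, as one player. Let $\Pi_t$ record the messages sent by all tables to their parents in the first $t$ sweeps. The nodes above the tables have fixed data. Hence the message of table $v$ in sweep $t$ is a function of $g_v$ and $\Pi_{t-1}$, and the guess is a function of $\Pi_{D-1}$.

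A router of level $1$ is specified by its path $(j_h,c_h),\dots,(j_2,c_2)$. Its \emph{epoch}, which is also the epoch of its tables, is the lexicographic rank of $(j_h,\dots,j_2)$. There are $D$ epochs, with $D$ routers in each. The evaluation of $u^*$ calls one router of each epoch, in increasing order. Let $y_t$ be the content of register $0$ after epoch $t$, with $y_0=0$. Then $y_D=u^*_{(0)}$ and
\begin{equation}\label{state}
y_{t+1}=y_t+\sum_{j=1}^Kg_{v_j}(y_t[j]).
\end{equation}
Here $v_j$ is a table in the $j$-th switch of the router called in epoch $t+1$. The vector $y_t$ and the nodes $v_j$ are determined by the tables of epochs at most $t$.

Let $Z_t$ consist of $\Pi_t$ and all functions $g_v$ of epochs at most $t$. Let $\epsilon_t$ be the expected $\ell_1$-distance between the conditional law of $y_{t+1}$ given $Z_t$ and the uniform law. Clearly $\epsilon_0=0$. We claim that
\begin{equation}\label{rec}
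\epsilon_t\le\epsilon_{t-1}+2D/N,\qquad1\le t\le D-1 .
\end{equation}
By \eqref{param}, this gives $\epsilon_{D-1}\le2K^{-2}$, which proves the proposition.

\emph{Step 1: little is known about a typical entry.} Let $\mathcal S_v$ be the set of functions with which table $v$ would have sent its first $t$ recorded messages, in response to the recorded earlier sweeps. Given $\Pi_t$, the tables are independent and $g_v$ is uniform on $\mathcal S_v$. The set $\mathcal S_v$ depends only on $\Pi_{t-1}$ and on the message of $v$ in sweep $t$.

Fix all tables other than $v$. The map $g_v\mapsto\Pi_t$ then takes at most $2^{Db}$ values, and its fibres are the sets $\mathcal S_v$. Hence $\mathcal S_v$ has density less than $2^{-Db-2T}$ with probability at most $2^{-2T}$. There are at most $N$ tables. So, except with probability $1/(4N)$, all tables of epoch $t+1$ have sets of density at least $2^{-Db-2T}$. Call this event $\mathcal E$.

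Let $\Delta_v(\alpha)$ be the $\ell_1$-distance from uniform of the law of $g(\alpha)$, for $g$ uniform on $\mathcal S_v$. On $\mathcal E$, subadditivity of entropy shows that the entropy deficits of the $2^w$ entries sum to at most $Db+2T$. Pinsker's inequality and the Cauchy--Schwarz inequality then give, for each table of epoch $t+1$,
\begin{equation}\label{pinsker}
2^{-w}\sum_\alpha\Delta_v(\alpha)\le\big(2(Db+2T)\,2^{-w}\big)^{1/2}\le K^{-2}.
\end{equation}

\emph{Step 2: a sum of entries is much closer to uniform.} Let $P$ and $Q$ be laws on a finite abelian group with uniform law $\mathsf U$. Since $P*Q-\mathsf U=(P-\mathsf U)*(Q-\mathsf U)=(P-\mathsf U)*Q$, we have
\[
\|P*Q-\mathsf U\|_1\le\|P-\mathsf U\|_1\cdot\min\{1,\|Q-\mathsf U\|_1\}.
\]
Given $Z_t$, the summands in \eqref{state} are independent. So the distance of the conditional law of $y_{t+1}$ from uniform is at most $\prod_{j=1}^n\Delta_{v_j}(y_t[j])$. It is therefore at most $\min\{2,\Psi(y_t)\}$, where
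\[
\Psi(y):=\sum_{v}\ \prod_{j=1}^n\ \sum_{c}\Delta_{(v,j,c)}(y[j]).
\]
Here $v$ ranges over the $D$ routers of epoch $t+1$, and $(v,j,c)$ is the child $(j,c)$ of $v$. For uniform $y$, the blocks $y[1],\dots,y[n]$ are independent. By \eqref{pinsker} and \eqref{param}, the average of $\Psi$ is thus at most $DK^{-n}\le D/N$ on $\mathcal E$.

\emph{Step 3: the addresses are almost uniform.} Let $Y$ consist of $Z_{t-1}$ and the messages sent in sweep $t$ by the tables of epoch $t+1$. Both $\Psi$ and $\mathcal E$ are determined by $Y$. Given $Z_{t-1}$, these messages are independent of the tables of epoch $t$. Hence $y_t$ has the same conditional law given $Y$ as given $Z_{t-1}$. The function $\min\{2,\Psi\}$ takes values in $[0,2]$, so replacing $y_t$ by an independent uniform vector changes its expectation by at most $\epsilon_{t-1}$. Consequently
\[
\epsilon_t\le\epsilon_{t-1}+D/N+2/(4N),
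\]
which implies \eqref{rec}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2$ such that the following holds for all sufficiently large $T$ and all $b\ge1$. Let $N=2^{T-1}$ and $\omega:=2^{c_2T^{7/8}}$. There is a family of problems \eqref{MSP} on the uniform binary tree, with $d,s\le\omega$ and costs of the form \eqref{form}, whose members differ only in the right-hand sides of the last stage. Every decomposition method with messages of $b$ bits and accuracy $1/(\omega N)$ on this family uses at least
\[
\omega^{-1}\,(N/b)^{1/3}
\]
sweeps.
\end{theorem}
\begin{proof}
Choose $c_2$ so that $\omega$ exceeds $K^4$, $K^{c_1}$, and the dimension and description length of a node in Section~\ref{sec:constr}. If $K^7b>N$, the bound is less than $1$ and there is nothing to prove. Otherwise, let $h\ge1$ be the largest integer for which $D=K^{h-1}$ satisfies $K^7D^3b\le N$. Then $2^w=N/(KD)^2\ge K^5Db$.

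Take the family of all instances with these parameters. Their optimal value is $0$. By Proposition~\ref{prop:decode}, a method of accuracy $1/(\omega N)$ determines $\chi_1(u^*)$ with probability at least $2/3$ on each of them. By Proposition~\ref{prop:info}, it uses at least $D$ sweeps. The maximality of $h$ gives $K^{10}D^3b>N$, so $D\ge K^{-4}(N/b)^{1/3}$.
\end{proof}

\begin{remark}
Introduce an epigraph variable $\theta_v\in[0,1]$ and a slack vector $\sigma_v$ with entries in $[0,3]$. The instances then read
\[
\min\ \sum_vp_v\theta_v\qquad\mbox{s.t.}\quad B_tx_{v^-}+A_tx_v-\theta_v\one+\sigma_v=\xi_v,
\]
with box constraints on all variables. This is a linear program of size $N^{1+o(1)}$ in the form studied in \cite{LSYY}. It has relatively complete recourse and recourse matrices of full row rank. An iteration of SL-MDD exchanges information only between nodes and their children, and it can be performed in $O(T)$ sweeps. If numbers are transmitted with $N^{o(1)}$ bits, SL-MDD therefore needs $N^{1/3-o(1)}$ iterations on some of these instances to reach the accuracy of Theorem~\ref{thm:lower}. The same holds after any acceleration, restarting or preconditioning that can itself be carried out in $N^{o(1)}$ such sweeps per iteration.
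\end{remark}

We finally combine the two bounds and allow longer stage data. Here costs are described as optimal values of parametric linear programs in sparse form.

\begin{theorem}\label{thm:all}
Let $\omega=2^{c_3T^{7/8}}$ for a sufficiently large absolute constant $c_3$. Let $T$ be sufficiently large, $N=2^{T-1}$, $\omega\le s\le N$ and $b\ge1$. Consider the problems \eqref{MSP} on the uniform binary tree with $d\le\omega$ and descriptions of $s$ bits. Up to a factor $\omega^{O(1)}$, the least number of sweeps of a decomposition method with messages of $b$ bits and accuracy $N^{-3}$ is
\[
\max\big\{1,\ \min\{N^{1/2},\ (Ns/b)^{1/3}\}\big\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $s_0=2^{O(T^{7/8})}$ bound the description length per node, including variable indices, of our construction for all horizons between $T$ and $2T$. We may assume $\omega\ge2s_0$. Let $l\ge0$ be the largest integer with $2^{l+1}s_0\le s$. We use the construction with horizon $T+l\le2T$, and $K$ denotes the corresponding parameter. Let $D=K^{h-1}$ be maximal subject to
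\[
K^7D^3b\le2^lN,\qquad K^2D^2\le N .
\]
If $D=1$ is not admissible, the claimed bound is $\omega^{O(1)}$, and one sweep is always used.

Otherwise, minimize out the last $l$ stages and divide all costs by $l+1$. This gives a problem of the stated class with $T$ stages. By the second inequality, the roots of the tables lie at a stage not later than $T$. Each table therefore still sends only $b$ bits per sweep, and the proof of Proposition~\ref{prop:info} applies unchanged. Proposition~\ref{prop:decode} also applies, because $(l+1)N^{-3}\le K^{-c_1}/(2^lN)$ for large $T$. Hence at least $D$ sweeps are needed, and by maximality $D\ge\omega^{-O(1)}\min\{N^{1/2},(Ns/b)^{1/3}\}$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have determined, up to subpolynomial factors, how the number of sweeps of an accurate decomposition method must grow with the scenario tree. For small stage problems and short messages it is $N^{1/3}$. The interior-point exponent $1/2$ is optimal when the data of one node fill about $N^{1/2}$ messages or more, and it can be improved when they fill polynomially fewer. The lower bound already holds for linear programs with fixed recourse and random right-hand sides.

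These are worst-case statements at inverse-polynomial accuracy, so they do not conflict with the good scaling observed at a fixed tolerance in \cite{LSYY}. They show that such scaling cannot be guaranteed at high accuracy. Our instances have stage dimension $2^{O((\log N)^{7/8})}$. We have not determined the smallest dimension at which the exponent $1/3$ is reached.

\end{document}
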